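\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
\newenvironment{pfclaim}{\begin{trivlist}\item[]\textbf{(Proof of Claim)}}{\hfill$\dashv$\end{trivlist}}

\newcommand{\Kt}{\mathbf{Kt}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Hin}{\mathsf{Hin}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\dep}{\mathtt{d}}
\newcommand{\dm}[1]{\langle #1\rangle}

\title{Uniform Interpolation of Basic Tense Logic via Hintikka Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

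\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Sano's theorem (2026) that the basic tense logic $\Kt$ has the uniform interpolation property. Sano's argument amalgamates two models along a layered bisimulation. We instead write down the interpolant of a formula by a single recursion on the Hintikka sets of its subformulas, and verify it by three elementary inductions. The only result assumed is the Kripke soundness and completeness of $\Kt$. The same proof gives uniform Lyndon interpolation for $\Kt$, and the number of distinct subformulas of the interpolant is at most singly exponential.
\end{abstract}

\section{Introduction}

Basic tense logic $\Kt$, which goes back to Prior~\cite{Prior}, has a necessity operator $\Box$ for the future and a necessity operator $\blacksquare$ for the past. They are interpreted by an arbitrary binary relation and its converse. A logic has the \emph{Craig interpolation property} when each provable implication $\varphi\to\psi$ factors through a formula in the variables shared by $\varphi$ and $\psi$. The \emph{uniform interpolation property} asks that this formula depend only on $\varphi$ and the shared variables. Equivalently, among the consequences of $\varphi$ that omit a variable $p$, there must be a strongest one, and it must use only variables of $\varphi$.

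For the modal logic $\mathbf{K}$, uniform interpolation is due to Ghilardi~\cite{Ghilardi} and Visser~\cite{Visser}. Visser's proof uses layered bisimulations, and Kurahashi~\cite{Kurahashi} refined it so as to respect the polarities of variables. B\'ilkov\'a~\cite{Bilkova} gave a proof by sequent calculus, after Pitts~\cite{Pitts}. A third method puts a formula into the disjunctive, or nabla, normal form of Janin and Walukiewicz~\cite{JW} and then erases the unwanted literals; see \cite{DL,CCMV} and \cite[Section~5]{BCI}.

For tense logics, Craig and Lyndon interpolants can be extracted from a proof of the given implication~\cite{LTGC,Lyon}, but these interpolants depend on the consequent. Uniform interpolation for $\Kt$ was established by Sano~\cite{Sano}, whose proof is the only earlier one we know of. It follows Visser's method and has four steps. First, there are finitely many inequivalent formulas of bounded depth in finitely many variables, so that characteristic formulas exist. Second, these formulas capture layered bisimilarity. Third, uniform interpolation is reduced to an amalgamation property of layered bisimulations. Fourth, that property is proved by building a model from two given models, a depth counter and an additional state.

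We prove the theorem without the first three steps, and replace the fourth by a plain product. The subformulas of $\varphi$ determine a finite frame of Hintikka sets. To each such set $\Gamma$ we attach a formula $\theta_\Gamma$, to be read as ``this state may be labelled by $\Gamma$''. The interpolant is the disjunction of the $\theta_\Gamma$ with $\varphi\in\Gamma$. Given a model of the interpolant, the pairs $(w,\Gamma)$ such that $w$ satisfies $\theta_\Gamma$, related coordinatewise, form a model of $\varphi$ that projects onto the given model. This is the whole argument. As it keeps track of literals, it also gives uniform Lyndon interpolation, which is proposed as future work in~\cite[Section~8]{Sano}.

The ingredients are familiar, and our contribution is to combine them into a direct proof for $\Kt$. Hintikka sets and their compatibility relation come from tableaux and type elimination~\cite{Pratt}; ten Cate~\cite{tenCate} uses type elimination to compute Lyndon interpolants for $\mathbf{K}$ (see also \cite[Section~7]{BCI}). Erasing literals is the idea of the normal form method. Handling converse modalities by guessing a locally consistent labelling is in the spirit of Vardi's reduction of two-way to one-way tree automata~\cite{Vardi}. Our product is a relative of bisimulation products~\cite{MV} and of the amalgams in~\cite{Visser,Sano}, and the empty Hintikka set does the job of Sano's additional state.

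Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hin} defines the interpolant and shows that $\varphi$ implies it. Section~\ref{sec:uip} completes the proof of the theorem. Section~\ref{sec:cor} records what else the construction yields, and Section~\ref{sec:further} raises two questions.

\section{Preliminaries}
\label{sec:prelim}

To treat future and past together, we let $a$ range over the two \emph{directions} $+$ and $-$, and write $-a$ for the direction opposite to $a$. Formulas are built from a countably infinite set $\Prop$ of variables by $\top,\bot,\neg,\land,\lor,\to$ and the modalities $[a]$ and $\dm{a}$. Here $[+]$ is $\Box$, $[-]$ is $\blacksquare$, and $\dm{a}$ is the dual of $[a]$; it does not matter which connectives are regarded as primitive. We write $\mathsf{P}(\varphi)$ for the set of variables of $\varphi$, and call $\varphi$ \emph{$p$-free} if $p\notin\mathsf{P}(\varphi)$. The \emph{depth} $\dep(\varphi)$ is the greatest number of nested modalities in $\varphi$.

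A \emph{model} $M=(W,R,V)$ consists of a non-empty set $W$, a relation $R\subseteq W\times W$ and a valuation $V:\Prop\to\wp(W)$. Put $R_+:=R$ and $R_-:=R^{-1}$. Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{lll}
M,w\models[a]\varphi & \text{iff} & M,v\models\varphi\text{ for all $v$ with $wR_av$},\\
M,w\models\dm{a}\varphi & \text{iff} & M,v\models\varphi\text{ for some $v$ with $wR_av$}.
\end{array}
\]
We write $\models\varphi$ if $\varphi$ is true at every state of every model. The logic $\Kt$ is the least normal bimodal logic containing $p\to[a]\dm{-a}p$ for both directions $a$.

\begin{fact}[{see \cite[Corollary~4.36]{BdRV}}]
\label{fact:compl}
For every formula $\varphi$, we have $\varphi\in\Kt$ iff $\models\varphi$.
\end{fact}

\begin{definition}
A logic $\Lambda$ has the \emph{uniform interpolation property} if, for each formula $\varphi$ and variable $p$, there is a formula $\exists p.\varphi$ with these properties:
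\begin{description}
\item[(\texttt{variable})] $\mathsf{P}(\exists p.\varphi)\subseteq\mathsf{P}(\varphi)\setminus\{p\}$;
\item[(\texttt{derivability})] $\varphi\to\exists p.\varphi\in\Lambda$;
\item[(\texttt{uniformity})] $(\exists p.\varphi)\to\psi\in\Lambda$ whenever $\psi$ is $p$-free and $\varphi\to\psi\in\Lambda$.
\end{description}
\end{definition}

A \emph{literal} is a variable or a negated variable. A formula is in \emph{negation normal form} (NNF) if it is built from literals, $\top$ and $\bot$ by $\land$, $\lor$, $[a]$ and $\dm{a}$. Eliminating $\to$ and pushing negations inward turns any formula into an equivalent one in NNF with the same variables. For $\varphi$ in NNF, $\Sub(\varphi)$ is the set of its subformulas, where literals count as atomic. Given a set $\sfL$ of literals, an \emph{$\sfL$-formula} is a formula $\psi$ in NNF such that every literal in $\Sub(\psi)$ belongs to $\sfL$.

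\section{Hintikka Sets and the Interpolant}
\label{sec:hin}

From now on, fix a formula $\varphi$ in NNF and a possibly infinite set $\sfL$ of literals, namely those that we wish to keep. For $\exists p.\varphi$, the set $\sfL$ will consist of all literals except $p$ and $\neg p$.

\begin{definition}[Hintikka Set]
A set $\Gamma\subseteq\Sub(\varphi)$ is a \emph{Hintikka set} if it satisfies:
\begin{description}
\item[(\texttt{Con})] $\bot\notin\Gamma$, and there is no variable $q$ with both $q\in\Gamma$ and $\neg q\in\Gamma$;
\item[(\texttt{And})] if $\alpha\land\beta\in\Gamma$, then $\alpha\in\Gamma$ and $\beta\in\Gamma$;
\item[(\texttt{Or})] if $\alpha\lor\beta\in\Gamma$, then $\alpha\in\Gamma$ or $\beta\in\Gamma$.
\end{description}
Let $\Hin$ be the finite set of all Hintikka sets. For $\Gamma,\Delta\in\Hin$, we write $\Gamma S_a\Delta$ if, for all $\alpha$,
\[
[a]\alpha\in\Gamma\text{ implies }\alpha\in\Delta,
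\qquad\text{and}\qquad
[-a]\alpha\in\Delta\text{ implies }\alpha\in\Gamma.
\]
Let $\dep(\Gamma)$ be the greatest depth of a member of $\Gamma$, with $\dep(\varnothing):=-1$, and put
\[
\Next_a(\Gamma):=\{\,\Delta\in\Hin\mid\Gamma S_a\Delta\text{ and }\dep(\Delta)<\dep(\Gamma)\,\}.
\]
\end{definition}

Observe that $S_-$ is the converse of $S_+$, that $\varnothing\in\Hin$, and that $\varnothing S_a\varnothing$.

\begin{definition}[Interpolant]
\label{dfn:theta}
We define $\theta_\Gamma$ for $\Gamma\in\Hin$ by recursion on $\dep(\Gamma)$. Put $\theta_\varnothing:=\top$ and, for $\Gamma\neq\varnothing$,
\begin{equation}
\label{eq:theta}
\theta_\Gamma:=\bigwedge(\Gamma\cap\sfL)
\;\land\;\bigwedge_{a\in\{+,-\}}\Bigl([a]\bigvee_{\Delta\in\Next_a(\Gamma)}\theta_\Delta\Bigr)
\;\land\;\bigwedge_{\dm{a}\alpha\in\Gamma}\Bigl(\dm{a}\bigvee_{\substack{\Delta\in\Next_a(\Gamma)\\ \alpha\in\Delta}}\theta_\Delta\Bigr).
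\end{equation}
An empty conjunction is $\top$ and an empty disjunction is $\bot$. We call the three groups in~\eqref{eq:theta} the \emph{literal}, \emph{box} and \emph{diamond conjuncts} of $\theta_\Gamma$. Finally, put
\[
\theta:=\bigvee\{\,\theta_\Gamma\mid\Gamma\in\Hin\text{ and }\varphi\in\Gamma\,\}.
\]
\end{definition}

\begin{example}
Let $\varphi$ be $p\land\dm{+}(q\lor[-]\neg p)$, and keep all literals except $p$ and $\neg p$. Replacing these two literals by $\top$ in $\varphi$ itself gives only $\dm{+}\top$, and so loses the consequence $\dm{+}q$. The formula $\theta$ retains it. Indeed, a Hintikka set $\Gamma$ containing $\varphi$ contains $p$ and hence omits $\neg p$. So no $\Delta\in\Next_+(\Gamma)$ contains $[-]\neg p$, and any such $\Delta$ containing $q\lor[-]\neg p$ contains $q$. Thus the diamond conjunct of $\theta_\Gamma$ implies $\dm{+}q$.
\end{example}

\begin{lemma}
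\label{lem:deriv}
$\models\varphi\to\theta$.
\end{lemma}

\begin{proof}
Fix a model $M=(W,R,V)$. For $w\in W$ and $k\geqslant-1$, the set
\[
\Gamma_k(w):=\{\,\alpha\in\Sub(\varphi)\mid\dep(\alpha)\leqslant k\text{ and }M,w\models\alpha\,\}
\]
is a Hintikka set. If $M,w\models\varphi$, then $\varphi\in\Gamma_{\dep(\varphi)}(w)$. So it suffices to prove, by induction on $k$, that $M,w\models\theta_{\Gamma_k(w)}$ for all $w$.

For $k=-1$ this formula is $\top$. Let $k\geqslant0$ and $\Gamma:=\Gamma_k(w)$. If $\dep(\Gamma)<k$, then $\Gamma=\Gamma_{k-1}(w)$ and the induction hypothesis applies. So assume $\dep(\Gamma)=k$. Then
\begin{equation}
\label{eq:step}
wR_av\quad\text{implies}\quad\Gamma_{k-1}(v)\in\Next_a(\Gamma)\ \text{ and }\ M,v\models\theta_{\Gamma_{k-1}(v)}.
\end{equation}
The second assertion is the induction hypothesis. For the first, note that $\dep(\Gamma_{k-1}(v))<k$. If $[a]\alpha\in\Gamma$, then $\alpha$ is true at $v$ and has depth at most $k-1$, so $\alpha\in\Gamma_{k-1}(v)$. If $[-a]\alpha\in\Gamma_{k-1}(v)$, then $\alpha$ is true at $w$ and has depth less than $k$, so $\alpha\in\Gamma$.

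Now the literal conjuncts of $\theta_\Gamma$ are true at $w$ because they belong to $\Gamma$, and the box conjuncts are true at $w$ by~\eqref{eq:step}. Given $\dm{a}\alpha\in\Gamma$, choose $v$ with $wR_av$ and $M,v\models\alpha$. Then $\alpha\in\Gamma_{k-1}(v)$, so by~\eqref{eq:step} the state $v$ witnesses the corresponding diamond conjunct.
\end{proof}

\section{Uniform Interpolation Property of $\Kt$}
\label{sec:uip}

This section turns a model of $\theta$ into a model of $\varphi$ and deduces the theorem.

\begin{lemma}
\label{lem:product}
If $M,w_0\models\theta$, then there are a model $N$ and a state $x$ such that $N,x\models\varphi$ and every $\sfL$-formula true at $x$ in $N$ is true at $w_0$ in $M$.
\end{lemma}

\begin{proof}
Let $M=(W,R,V)$. Define $N:=(W',R',V')$ by
\[
\begin{array}{lcl}
W' & := & \{\,(w,\Gamma)\in W\times\Hin\mid M,w\models\theta_\Gamma\,\},\\[2pt]
(w,\Gamma)R'(v,\Delta) & \text{iff} & wRv\text{ and }\Gamma S_+\Delta,\\[2pt]
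(w,\Gamma)\in V'(q) & \text{iff} & q\in\Gamma\text{, or both }\neg q\notin\Gamma\text{ and }w\in V(q).
\end{array}
\]
Thus $\Gamma$ decides the value of $q$ if it contains $q$ or $\neg q$, and $w$ decides it otherwise. Since $S_-$ is the converse of $S_+$, in both directions $a$ we have $(w,\Gamma)R'_a(v,\Delta)$ iff $wR_av$ and $\Gamma S_a\Delta$.

\begin{claim}
\label{clm:truth}
If $(w,\Gamma)\in W'$ and $\alpha\in\Gamma$, then $N,(w,\Gamma)\models\alpha$.
\end{claim}

\begin{pfclaim}
We use induction on $\alpha$. The cases of literals, $\top$, $\bot$, $\land$ and $\lor$ follow from the definition of $V'$ and the conditions (\texttt{Con}), (\texttt{And}) and (\texttt{Or}).
\begin{itemize}
\item \fbox{$[a]\beta$} If $(w,\Gamma)R'_a(v,\Delta)$, then $\Gamma S_a\Delta$ and so $\beta\in\Delta$. By the induction hypothesis, $\beta$ is true at $(v,\Delta)$.
\item \fbox{$\dm{a}\beta$} The diamond conjunct of $\theta_\Gamma$ for $\dm{a}\beta$ is true at $w$. It provides $v$ and $\Delta$ with $wR_av$, $\Gamma S_a\Delta$, $\beta\in\Delta$ and $M,v\models\theta_\Delta$. So $(v,\Delta)\in W'$ is an $R'_a$-successor of $(w,\Gamma)$, and it satisfies $\beta$ by the induction hypothesis.
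\end{itemize}
\end{pfclaim}

\begin{claim}
\label{clm:proj}
If $(w,\Gamma)\in W'$ and $\psi$ is an $\sfL$-formula with $N,(w,\Gamma)\models\psi$, then $M,w\models\psi$.
\end{claim}

\begin{pfclaim}
We use induction on $\psi$. The cases of $\top$, $\bot$, $\land$ and $\lor$ are immediate.
\begin{itemize}
\item \fbox{Literal} If $\psi\in\Gamma$, then $\psi$ is a literal conjunct of $\theta_\Gamma$, so it is true at $w$. Suppose $\psi\notin\Gamma$. The opposite literal is false at $(w,\Gamma)$, so by Claim~\ref{clm:truth} it is not in $\Gamma$ either. Hence $\psi$ has the same value at $(w,\Gamma)$ as at $w$.
\item \fbox{$\dm{a}\chi$} Some $(v,\Delta)$ with $(w,\Gamma)R'_a(v,\Delta)$ satisfies $\chi$. Then $wR_av$, and $M,v\models\chi$ by the induction hypothesis.
\item \fbox{$[a]\chi$} Let $wR_av$. There is $\Delta\in\Hin$ with $\Gamma S_a\Delta$ and $M,v\models\theta_\Delta$: if $\Gamma\neq\varnothing$, the box conjunct of $\theta_\Gamma$ provides one, and if $\Gamma=\varnothing$, we take $\Delta:=\varnothing$. So $(v,\Delta)\in W'$ is an $R'_a$-successor of $(w,\Gamma)$ and therefore satisfies $\chi$. By the induction hypothesis, $M,v\models\chi$.
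\end{itemize}
\end{pfclaim}

Since $M,w_0\models\theta$, there is $\Gamma\in\Hin$ with $\varphi\in\Gamma$ and $(w_0,\Gamma)\in W'$. By Claims~\ref{clm:truth} and~\ref{clm:proj}, the state $x:=(w_0,\Gamma)$ is as required.
\end{proof}

\begin{theorem}
\label{thm:main}
$\Kt$ has the uniform interpolation property. More precisely, for every $\varphi$ in NNF and every set $\sfL$ of literals, the formula $\theta$ of Definition~\ref{dfn:theta} satisfies the following:
\begin{enumerate}
\item every literal in $\Sub(\theta)$ belongs to $\Sub(\varphi)\cap\sfL$;
\item $\varphi\to\theta\in\Kt$;
\item $\theta\to\psi\in\Kt$ whenever $\psi$ is an $\sfL$-formula and $\varphi\to\psi\in\Kt$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fact~\ref{fact:compl}, we may read membership in $\Kt$ as validity. Item~1 is clear from~\eqref{eq:theta}, and item~2 is Lemma~\ref{lem:deriv}. For item~3, let $M,w_0\models\theta$ and take $N$ and $x$ from Lemma~\ref{lem:product}. Then $N,x\models\varphi$, hence $N,x\models\psi$, hence $M,w_0\models\psi$.

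Given any formula $\varphi$ and variable $p$, put $\varphi$ into NNF and let $\sfL$ consist of all literals except $p$ and $\neg p$. Every $p$-free formula is equivalent to an $\sfL$-formula. So items 1, 2 and 3 give (\texttt{variable}), (\texttt{derivability}) and (\texttt{uniformity}) for $\exists p.\varphi:=\theta$.
\end{proof}

\section{Polarities, Bisimulation Quantifiers and Size}
\label{sec:cor}

This section draws three further conclusions from the construction. Let $\mathsf{P}^{+}(\varphi)$ and $\mathsf{P}^{-}(\varphi)$ be the sets of variables occurring positively and negatively in $\varphi$. That is, $q$ belongs to the first set if the literal $q$ is a subformula of the NNF of $\varphi$, and to the second if the literal $\neg q$ is. The next statement is the \emph{uniform Lyndon interpolation property} of~\cite{Kurahashi}.

\begin{corollary}
For every formula $\varphi$ and all $P,Q\subseteq\Prop$, there is a formula $\theta$ such that $\mathsf{P}^{+}(\theta)\subseteq\mathsf{P}^{+}(\varphi)\setminus P$, $\mathsf{P}^{-}(\theta)\subseteq\mathsf{P}^{-}(\varphi)\setminus Q$, $\varphi\to\theta\in\Kt$, and $\theta\to\psi\in\Kt$ whenever $\varphi\to\psi\in\Kt$ and $\mathsf{P}^{+}(\psi)\cap P=\mathsf{P}^{-}(\psi)\cap Q=\varnothing$.
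\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the NNF of $\varphi$ and $\sfL:=\{\,q\mid q\notin P\,\}\cup\{\,\neg q\mid q\notin Q\,\}$.
\end{proof}

We also recover Sano's description of $\exists p.\varphi$ in $\Kt$ as a bisimulation quantifier~\cite{Sano}. By a \emph{bisimulation up to $p$} we mean a relation between two models that satisfies the usual forth and back conditions for both $R_+$ and $R_-$, and that links only states agreeing on all variables other than $p$. The usual induction shows that linked states satisfy the same $p$-free formulas.

\begin{corollary}
$M,w\models\exists p.\varphi$ iff some bisimulation up to $p$ links $w$ to a state, in some model, at which $\varphi$ is true.
\end{corollary}

\begin{proof}
From right to left, use Lemma~\ref{lem:deriv} and the $p$-freeness of $\exists p.\varphi$. From left to right, take $N$ from Lemma~\ref{lem:product} and link each $(v,\Delta)\in W'$ with $v$. Linked states agree on each $q\neq p$, by Claim~\ref{clm:proj} for $q$ and $\neg q$. Every $R'_a$-step projects to an $R_a$-step, and the last case of Claim~\ref{clm:proj} shows how to lift an $R_a$-step to an $R'_a$-step.
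\end{proof}

\begin{corollary}
\label{cor:size}
Let $\varphi$ be in NNF with $m$ subformulas. Then $\theta$ is computable from $\varphi$ and $\Sub(\varphi)\cap\sfL$, and it has $O(m\cdot4^m)$ distinct subformulas.
\end{corollary}

\begin{proof}
Definition~\ref{dfn:theta} involves only membership tests and depth comparisons on subsets of $\Sub(\varphi)$. There are at most $2^m$ Hintikka sets, and~\eqref{eq:theta} builds each $\theta_\Gamma$ from literals and earlier formulas $\theta_\Delta$ with $O(m\cdot2^m)$ connectives.
\end{proof}

\begin{remark}
Let $\varphi^{*}$ be the formula $\theta$ obtained when all literals are kept. By Theorem~\ref{thm:main}, with $\psi:=\varphi$ in item~3, $\varphi^{*}$ is equivalent to $\varphi$. The set $\sfL$ enters~\eqref{eq:theta} only through the literal conjuncts, so the interpolant for any $\sfL$ arises from $\varphi^{*}$ by erasing the literal conjuncts outside $\sfL$. In this respect $\varphi^{*}$ does for $\Kt$ what the nabla normal form does for $\mathbf{K}$; compare the question raised in~\cite[Section~5]{BCI}.
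\end{remark}

\section{Further Directions}
\label{sec:further}

We have obtained uniform interpolants for $\Kt$ from one recursion on Hintikka sets. Two questions are not addressed by our argument.

First, the interpolant is defined syntactically but verified semantically. One may ask whether the recursion~\eqref{eq:theta} can be verified by transforming derivations, for instance in a sequent calculus with analytic cut. This would give the proof in the style of Pitts and B\'ilkov\'a that is sought in~\cite[Section~8]{Sano}.

Second, Corollary~\ref{cor:size} counts each repeated subformula once. It would be of interest to determine the optimal length of uniform interpolants for $\Kt$ when they are written out as strings.

\end{document}
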